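# A nonspreading mapping whose orbits no single regular matrix sums in norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a mapping with a fixed point on a separable Hilbert space, can one regular matrix be chosen so that the matrix means of the iterates converge in norm from every starting point? For nonexpansive mappings it can. We show that for nonspreading mappings it cannot in general. For every $L>1$ there is an $L$-Lipschitz nonspreading mapping of $\ell^2$, with a fixed point, for which not even countably many regular matrices suffice. The steps of the orbits responsible can be kept below any prescribed positive nonincreasing sequence that is not square summable. In the other direction, for a nonspreading mapping with a fixed point on a separable Hilbert space, one triangular-Toeplitz matrix handles all orbits with square summable steps. If the mapping is continuous, the same holds for all orbits starting in a given $\sigma$-compact set.

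**MSC:** 47H25; 47H09; 40C05

**Keywords:** nonspreading mappings; nonlinear ergodic theorem; norm convergence; Cesàro means; Toeplitz matrix

## 1 Introduction and results

This section states the question and the results. All proofs are in Section 2.

Let $H$ be a real Hilbert space and $\mathbb N=\{1,2,\dots\}$. A mapping $T:H\to H$ is *nonspreading* (Kohsaka and Takahashi [1]; see also [2]) if

$$\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle,\qquad x,y\in H. \tag{1.1}$$

Firmly nonexpansive mappings are nonspreading. If $\operatorname{Fix}(T)\ne\emptyset$, then $T$ is quasi-nonexpansive, its orbits are bounded, and $\operatorname{Fix}(T)$ is closed and convex.

A real matrix $B=(b_{n,k})_{n,k\in\mathbb N}$ is *regular* in the sense of Toeplitz if $\sup_n\sum_k|b_{n,k}|<\infty$, each column tends to $0$, and the row sums tend to $1$. Following Marino, Cianciaruso and Hussain [3], we write $\mathfrak T$ for the class of *triangular-Toeplitz matrices*. These are the lower triangular regular matrices whose rows are nonnegative, nonincreasing and of sum $1$. We put

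$$B_nx=\sum_{k\ge0}b_{n,k+1}T^kx,\qquad C_nx=\frac1n\sum_{k=0}^{n-1}T^kx .$$

The matrices of $\mathfrak T$ regularize nonspreading mappings in the following sense.

**Lemma 1.1** ([3, Lemma 1.1]) *Let $T$ be nonspreading with a fixed point, let $B\in\mathfrak T$, and let $(x_n)$ be bounded. Then every weak cluster point of $(B_nx_n)$ belongs to $\operatorname{Fix}(T)$.*

In [3], norm convergence is then obtained by combining these means with a viscosity term. Since there are many matrices to choose from, it is natural to ask whether a good choice would give norm convergence by itself. We say that $B$ *sums $T$ on* a set $A\subset H$ if $(B_nx)$ converges in norm for every $x\in A$.

**Question.** *Given $T$ with a fixed point, is there a regular matrix, allowed to depend on $T$, that sums $T$ on all of $H$?*

For weak convergence, nonexpansive and nonspreading mappings behave alike. Baillon [4] proved in 1975 that $(C_nx)$ converges weakly when $T$ is nonexpansive and has a fixed point. Brézis and Browder [5] extended this to more general matrices. Kurokawa and Takahashi [6] proved Baillon's statement for nonspreading mappings.

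On norm convergence there is a series of counterexamples. Genel and Lindenstrauss [7] found a firmly nonexpansive mapping whose iterates converge only weakly. Krengel and Lin [8] showed that the Cesàro means of a nonexpansive mapping need not converge in norm. In 2026 Bauschke and Tung proved the same for firmly nonexpansive mappings [9], hence for nonspreading ones, and for alternating projections [10].

These examples do not answer the Question. On a separable space, every nonexpansive example can be repaired by changing the matrix, as part (a) below shows.

**Theorem 1.2** *Let $T:H\to H$ have a fixed point. In each of the following cases some matrix of $\mathfrak T$ sums $T$ on $A$:*

- (a) *$H$ is separable, $T$ is nonexpansive, and $A=H$;*
- (b) *$H$ is separable, $T$ is nonspreading, and $A=\{x:\sum_k\|T^{k+1}x-T^kx\|^2<\infty\}$;*
- (c) *$H$ is separable, $T=(1-\lambda)I+\lambda S$ with $S$ nonspreading and $0<\lambda<1$, and $A=H$;*
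- (d) *$T$ is nonspreading and continuous, and $A$ is $\sigma$-compact.*

**Remark 1.3** Part (a) is an easy consequence of Baillon's theorem and the argument of Banach and Saks [11], and is included for comparison. Part (d) uses the moving base points in Lemma 1.1. It implies that, for a continuous nonspreading $T$ with a fixed point and a Borel probability measure on a separable $H$, some matrix of $\mathfrak T$ sums $T$ almost everywhere.

Our main result is that the Question nevertheless has a negative answer for nonspreading mappings. This is so even when the Lipschitz constant is arbitrarily close to $1$.

**Theorem 1.4** *Let $L>1$, and let $(\varepsilon_k)_{k\ge0}$ be positive and nonincreasing with $\sum_k\varepsilon_k^2=\infty$. There are an $L$-Lipschitz nonspreading mapping $T:\ell^2\to\ell^2$ with $T0=0$, and a closed subset $\Delta$ of the unit sphere, homeomorphic to $\mathbb N^{\mathbb N}$, with the following properties.*

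- (i) *For $x\in\Delta$ we have $T^kx\rightharpoonup0$, $\|T^kx\|\to\frac12$, and $\|T^{k+1}x-T^kx\|\le\varepsilon_k$ for all $k$.*
- (ii) *For distinct $x,y\in\Delta$, the vectors $T^kx$ and $T^ky$ are orthogonal for all large $k$.*
- (iii) *For every regular matrix $B$ there is a $\sigma$-compact set $\Delta_B\subset\Delta$ such that*
$$B_nx\rightharpoonup0\quad\text{and}\quad\limsup_n\|B_nx\|\ge\tfrac12\qquad\text{for all }x\in\Delta\setminus\Delta_B .$$

Compact subsets of $\mathbb N^{\mathbb N}$ are nowhere dense. By Baire's theorem, any countable family of regular matrices therefore fails simultaneously on a dense subset of $\Delta$. In view of Theorem 1.2(d), the example is as bad as a continuous one can be: some regular matrix sums $T$ on $A\subset\Delta$ if and only if $A$ lies in a $\sigma$-compact set.

Together, the two theorems give exact thresholds for the Lipschitz constant and for the size of the steps.

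**Corollary 1.5** *Let $L\ge1$, and let $(\varepsilon_k)_{k\ge0}$ be positive and nonincreasing. The following are equivalent.*

1. *For every $L$-Lipschitz nonspreading $T:\ell^2\to\ell^2$ with a fixed point, some regular matrix sums $T$ on $\{x:\|T^{k+1}x-T^kx\|\le\varepsilon_k\text{ for all }k\}$.*
2. *The same holds with a matrix of $\mathfrak T$.*
3. *$L=1$ or $\sum_k\varepsilon_k^2<\infty$.*

We can also count the matrices that are needed. The *dominating number* $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ is eventually majorized by a member of the family. It is uncountable; see [12].

**Corollary 1.6** *There is a family of $\mathfrak d$ matrices in $\mathfrak T$ such that each orbit of each nonspreading mapping with a fixed point is summed in norm by one of them. For the mapping of Theorem 1.4, no family of fewer than $\mathfrak d$ regular matrices sums all the orbits.*

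We have not found the Question in the literature. Our construction borrows two ideas. The first is to prescribe orbits and then apply Kirszbraun's theorem, as in [7]. The second is to move along a Gaussian curve with a decelerating mesh, as in [9]; inequality (2.5) and its use in Step 3 are adapted from [9, Lemma 5.4].

The new point is that the last term of (1.1) lets orbits drift apart when their steps are not square summable. Uncountably many orbits can then separate inside a separable space, and each can afterwards slow down on its own schedule. We also need an extension lemma that preserves (1.1) and keeps the Lipschitz constant close to $1$.

## 2 Proofs

We begin with the matrices used for the positive results. Let $\varphi:\mathbb N\to\mathbb N$ satisfy $\varphi(m)>m$ for all $m$. Put $m_1=1$ and $m_{i+1}=\varphi(m_i)$. For $m_q\le n<m_{q+1}$, let the $n$th row of $B^\varphi$ be the average of the rows $m_1,\dots,m_q$ of the Cesàro matrix. Thus

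$$B^\varphi_nx=\frac1q\sum_{i=1}^qC_{m_i}x .$$

This row is a nonincreasing probability vector supported in $\{1,\dots,n\}$. Its first entry is $\frac1q\sum_{i\le q}1/m_i$, which tends to $0$. Hence $B^\varphi\in\mathfrak T$.

**Lemma 2.1** *Let the orbit of $x$ be bounded and let $p\in H$. If*

$$\limsup_{m\to\infty}\ \sup_{l\ge\varphi(m)}\langle C_mx-p,C_lx-p\rangle\le0, \tag{2.1}$$

*then $B^\varphi_nx\to p$. If $C_mx\rightharpoonup p$, there is $\varphi_x\in\mathbb N^{\mathbb N}$ such that (2.1) holds whenever $\varphi$ eventually majorizes $\varphi_x$.*

*Proof* Let $\alpha_m$ be the positive part of the supremum in (2.1), and let $M=\sup_m\|C_mx-p\|$. Expanding the square gives

$$\Big\|\frac1q\sum_{i\le q}C_{m_i}x-p\Big\|^2\le\frac{M^2}q+\frac2q\sum_{i\le q}\alpha_{m_i}\longrightarrow0 .$$

For the second assertion, choose $\varphi_x(m)$ so that $\langle C_mx-p,C_lx-p\rangle\le1/m$ for all $l\ge\varphi_x(m)$. □

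*Proof of Theorem 1.2* In cases (a)–(c) there is a function $e\ge0$ such that

$$\|Tx-Ty\|^2\le\|x-y\|^2+e(x)+e(y)\quad(x,y\in H),\qquad \sum_ke(T^kx)<\infty\quad(x\in A).$$

In (a) take $e=0$, and in (b) take $e(x)=\|x-Tx\|^2$. In (c) take $e(x)=\|x-Sx\|^2$. There the first inequality follows from the convexity of $\|\cdot\|^2$, and the second from

$$\|Tx-p\|^2\le\|x-p\|^2-\lambda(1-\lambda)e(x),\qquad p\in\operatorname{Fix}(T).$$

In all three cases $(C_mx)$ converges weakly for every $x$. In (a) and (b) this is [4] and [6]. In (c) we have $e(T^kx)\to0$, and $I-S$ is demiclosed at $0$ [2]. So all weak cluster points of the Fejér monotone sequence $(T^kx)$ are fixed points, and the sequence converges weakly [13, Theorem 5.5].

For $i,j\in\mathbb N$ let $A_{i,j}=\{x\in A:\sum_{k\ge i}e(T^kx)<1/j\}$. By separability there is a countable $Y_{i,j}\subset A_{i,j}$ such that $T^iY_{i,j}$ is dense in $T^iA_{i,j}$. Choose $\varphi$ that eventually majorizes each of the countably many functions $\varphi_y$ with $y\in\bigcup_{i,j}Y_{i,j}$.

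Given $x\in A$ and $j\in\mathbb N$, take $i$ with $x\in A_{i,j}$, and then $y\in Y_{i,j}$ with $\|T^ix-T^iy\|^2<1/j$. We obtain $\|T^kx-T^ky\|^2\le3/j$ for all $k\ge i$, and so

$$\limsup_n\|B^\varphi_nx-B^\varphi_ny\|\le\sqrt{3/j}.$$

The sequence $(B_n^\varphi y)$ converges by Lemma 2.1. Since $j$ is arbitrary, $(B^\varphi_nx)$ is a Cauchy sequence.

In case (d), write $A$ as an increasing union of compact sets $A_m$, and let $P$ be the metric projection onto $\operatorname{Fix}(T)$. The set $Z_m=\bigcup_{i=0}^{m-1}T^iA_m$ is compact. We claim that there is $\varphi(m)>m$ such that

$$\langle z-Pz,C_lx-Pz\rangle\le\frac1m\qquad(z\in Z_m,\ x\in A_m,\ l\ge\varphi(m)). \tag{2.2}$$

Otherwise the inequality fails along sequences $l_j\uparrow\infty$, $x_j\in A_m$ and $z_j\to z$, with $C_{l_j}x_j\rightharpoonup y$. Then $\langle z-Pz,y-Pz\rangle\ge1/m$. This is impossible, because $y\in\operatorname{Fix}(T)$ by Lemma 1.1.

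Let $x\in A$. By Fejér monotonicity, $PT^ix$ converges in norm to some $p\in\operatorname{Fix}(T)$ [13, Proposition 5.7]. If $x\in A_m$, $i<m$ and $l\ge\varphi(m)$, then (2.2) gives

$$\langle T^ix-p,C_lx-p\rangle\le\frac1m+2\|x-p\|\,\|PT^ix-p\| .$$

Averaging over $i<m$ yields (2.1), and Lemma 2.1 applies. □

For the main theorem we need the following classical result and an extension lemma derived from it.

**Lemma 2.2** (Kirszbraun–Valentine [14]) *A nonexpansive mapping from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.3** *Let $G$ be a Hilbert space. Let $\zeta:H\to G$ be $\Lambda$-Lipschitz, with $\|\zeta(p)\|\le1$ and $\langle\zeta(p),\zeta(q)\rangle\ge0$ for all $p,q$. Let $\Gamma>0$ satisfy $\mu:=\Gamma\Lambda<1/5$, and put*

$$h(x,p)=\min\{\|x-p\|,\Gamma\}\,\zeta(p).$$

*Let $X\subset H$ and $T_0:X\to H$, and suppose that*

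$$2\langle p-q,(x-p)-(y-q)\rangle+\|h(x,p)-h(y,q)\|^2\ge0 \tag{2.3}$$

*whenever $x,y\in X$, $p=T_0x$ and $q=T_0y$. Then $T_0$ extends to a nonspreading mapping $T:H\to H$ with Lipschitz constant at most $(1-5\mu)^{-1/2}$.*

*Proof* Write $g=(x-p)-(y-q)$ and $f=h(x,p)-h(y,q)$. For all $x,y,p,q\in H$ we have $\|f\|\le\|g\|+\mu\|p-q\|$. Inequality (2.3) is equivalent to each of the two inequalities

$$\begin{aligned}\|(2p-x)-(2q-y)\|^2&\le\|x-y\|^2+2\|f\|^2,\\ \|p-q\|^2+\|g\|^2&\le\|x-y\|^2+\|f\|^2.\end{aligned} \tag{2.4}$$

By the first of these and Lemma 2.2, there is a nonexpansive $R:H\oplus G\to H$ with $R(x,\sqrt2\,h(x,T_0x))=2T_0x-x$ for $x\in X$. For fixed $x\in H$, the mapping

$$p\mapsto\tfrac12\big(x+R(x,\sqrt2\,h(x,p))\big)$$

has Lipschitz constant at most $(1+\mu)/\sqrt2<1$. Define $Tx$ to be its unique fixed point. Then $T$ extends $T_0$, and (2.4) holds for all $x,y\in H$ with $p=Tx$ and $q=Ty$.

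Since $\langle h(x,p),h(y,q)\rangle\ge0$, we have

$$\|f\|^2\le\|x-p\|^2+\|y-q\|^2=\|g\|^2+2\langle x-p,y-q\rangle .$$

So the second inequality in (2.4) gives (1.1).

Finally, suppose that $\|p-q\|\ge\|x-y\|$. Then $\|g\|\le2\|p-q\|$, and therefore $\|f\|^2\le\|g\|^2+5\mu\|p-q\|^2$. By (2.4), $(1-5\mu)\|p-q\|^2\le\|x-y\|^2$. □

*Proof of Theorem 1.4* Fix $0<\delta\le1/20$. Its value will be chosen in Step 5, and the numerical constants before that step do not depend on it.

**Step 1. The orbits.** For $k\ge0$ put $d_k=\delta(k+1+\varepsilon_k^{-2})^{-1/2}$. Then

$$d_k\le\delta\min\{1,\varepsilon_k\},\qquad d_k^2\ge\frac{\delta^2}2\min\Big\{\varepsilon_k^2,\frac1{k+1}\Big\}.$$

Since $(\varepsilon_k)$ is nonincreasing, Cauchy's condensation test gives $\sum_kd_k^2=\infty$. We also have $d_{k+1}^{-2}-d_k^{-2}\ge\delta^{-2}$. Dividing by $d_{k+1}^{-1}+d_k^{-1}\le2d_{k+1}^{-1}$ gives $d_{k+1}^{-1}-d_k^{-1}\ge8d_{k+1}$.

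For $\omega=(\omega_1,\omega_2,\dots)\in\mathbb N^{\mathbb N}$ set $t_0=\theta_0=0$, and define recursively

$$r_k=\frac{d_k}{\omega_1\cdots\omega_{\lfloor\theta_k\rfloor}},\qquad \eta_k=\frac{e^{-\theta_k}r_k^2}{40},\qquad t_{k+1}=t_k+r_k,\qquad\theta_{k+1}=\theta_k+\eta_k .$$

The empty product is $1$. If $(\theta_k)$ were bounded, $\eta_k$ would be at least a positive constant times $d_k^2$, which is impossible. Hence $\theta_k\to\infty$.

The denominators in $r_k$ are nondecreasing and at least $1$. So $(r_k)$ decreases, and $r_{k+1}^{-1}-r_k^{-1}\ge8r_{k+1}$. Summing, we obtain

$$\frac1{r_k}-\frac1{r_j}\ge8(t_{k+1}-t_{j+1}),\qquad j\le k. \tag{2.5}$$

The digit $\omega_n$ plays no part in the recursion until $\theta_k$ has reached $n$. We shall use this fact in Steps 3 and 6.

Let $V$ be the countable set of finite words in $\mathbb N$, and write $\omega|m=(\omega_1,\dots,\omega_m)$. We work in

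$$H=L^2(\mathbb R)\otimes L^2([0,\infty)\times V)=L^2(\mathbb R\times[0,\infty)\times V),$$

which is isometric to $\ell^2$. Let $u(t)\in L^2(\mathbb R)$ be the function $\xi\mapsto\pi^{-1/4}e^{-(\xi-2t)^2/2}$. This is a smooth curve, and $\langle u(a),u(b)\rangle=e^{-(a-b)^2}$.

Let $\psi(s)=\frac2{\sqrt3}(s^+)^2e^{-s}$. It has $L^2$ norm $1$, and its derivative has $L^2$ norm $1/\sqrt3$. Put $\rho_k=\frac12(1+e^{-\theta_k})$, and define

$$w_k(s,v)=\begin{cases}\rho_k\,\psi(s-\theta_k),&v=\omega|\lfloor s\rfloor,\\0,&\text{otherwise,}\end{cases}\qquad\qquad x_k=x_k(\omega)=u(t_k)\otimes w_k .$$

One may picture $w_k$ as a wave moving along the branch $\omega$ of the tree $V$. We have $x_k\ge0$ and $\|x_k\|=\rho_k\downarrow\frac12$. Also $x_k\rightharpoonup0$, since $x_k$ vanishes for $s\le\theta_k$. The support of $x_k(\omega)$ determines $\omega$, and its norm then determines $k$. So all these points are distinct.

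Quantities attached to a second sequence $\omega'$ will carry a prime. Let $n$ be the first index with $\omega_n\ne\omega'_n$, with $n=\infty$ if $\omega=\omega'$. Then

$$\langle x_j,x'_k\rangle=\rho_j\rho'_k\,e^{-(t_j-t'_k)^2}\int_0^n\psi(s-\theta_j)\psi(s-\theta'_k)\,ds. \tag{2.6}$$

Let $\Delta=\{x_0(\omega):\omega\in\mathbb N^{\mathbb N}\}$. By (2.6), $\|x_0-x_0'\|^2=2\int_n^\infty\psi^2$, which is positive for finite $n$ and decreases to $0$. Hence $\Delta$ is complete, and $\omega\mapsto x_0(\omega)$ is a homeomorphism onto $\Delta$.

**Step 2. Estimates for one step.** We claim that

$$\|w_{k+1}-w_k\|\le r_k^2,\qquad\tfrac12r_k\le\|x_{k+1}-x_k\|\le2r_k, \tag{2.7}$$

and that there is a function $z_k\ge0$ such that

$$e^{-r_k^2}w_{k+1}\le w_k\le e^{r_k^2/2}w_{k+1}+z_k,\qquad2\|z_k\|\le\rho_k^2-\rho_{k+1}^2. \tag{2.8}$$

We drop the index $k$ from $r_k,\eta_k,\theta_k$. First, $\|w_{k+1}-w_k\|\le(\frac12+\frac1{\sqrt3})\eta\le r^2$. It follows that $\|x_{k+1}-x_k\|\le\sqrt2\,r+r^2\le2r$. Moreover,

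$$\|x_{k+1}-x_k\|^2\ge2\rho_k\rho_{k+1}(1-e^{-r^2})\ge r^2/4 .$$

This proves (2.7).

The lower bound for $w_k$ in (2.8) follows from $\psi(s+\eta)\ge e^{-\eta}\psi(s)$ and $\rho_k\ge\rho_{k+1}$. For the upper bound we use

$$(s^++\eta)^2\le(1+r^2/4)(s^+)^2+(1+4/r^2)\eta^2 ,$$

which gives

$$\psi(s+\eta)\le e^{r^2/4}\psi(s)+\frac2{\sqrt3}\cdot\frac{5\eta^2}{r^2}\,e^{-(s+\eta)}\mathbf 1_{\{s+\eta>0\}} .$$

The last term has $L^2$ norm at most $5\eta^2/r^2=\frac18e^{-\theta}\eta$. Let $z_k$ be this term, translated by $\theta_{k+1}$ and placed on the branch $\omega$. Then (2.8) follows, because

$$\rho_k\le e^{\eta}\rho_{k+1}\le e^{r^2/4}\rho_{k+1},\qquad \rho_k^2-\rho_{k+1}^2\ge\tfrac12e^{-\theta}(1-e^{-\eta})\ge\tfrac14e^{-\theta}\eta .$$

**Step 3. Comparison of two arbitrary steps.** Take $\omega,\omega'$ and $n$ as in (2.6), and indices $j,k$. By symmetry we may assume $j\le k$. Write

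$$x=x_j,\quad p=x_{j+1},\quad y=x'_k,\quad q=x'_{k+1},$$

$$r=r_j,\quad r'=r'_k,\quad D=t'_{k+1}-t_{j+1},\quad\kappa=\frac{\langle p,q\rangle}{\|p\|\,\|q\|}\in[0,1],$$

$$\Sigma=\|x-p\|^2+\|y-q\|^2,\qquad J=\langle p-q,(x-p)-(y-q)\rangle .$$

For this pair, (1.1) says that $2J+\Sigma\ge0$. We prove the stronger inequality

$$2J+\Sigma\ge\frac{\kappa}{320}\,\Sigma. \tag{2.9}$$

Expanding the inner products gives

$$2J+\Sigma=(\|x\|^2-\|p\|^2)+(\|y\|^2-\|q\|^2)+4\langle p,q\rangle-2\langle x,q\rangle-2\langle p,y\rangle .$$

All the functions are nonnegative and have norm at most $1$. So (2.8) yields

$$\langle x,q\rangle=e^{-(D+r)^2}\langle w_j,w'_{k+1}\rangle\le e^{-2Dr-r^2/2}\langle p,q\rangle+\|z_j\|,$$

$$\langle p,y\rangle=e^{-(D-r')^2}\langle w_{j+1},w'_k\rangle\le e^{2Dr'}\langle p,q\rangle+\|z'_k\| .$$

The last inequality of (2.8) absorbs the terms $\|z_j\|$ and $\|z_k'\|$, and we get

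$$2J+\Sigma\ge2\langle p,q\rangle\big(2-e^{-2Dr-r^2/2}-e^{2Dr'}\big). \tag{2.10}$$

If $\kappa=0$, this is (2.9).

Suppose that $\kappa>0$. Then $\theta'_{k+1}<n$ by (2.6), so the recursions for $\omega$ and $\omega'$ coincide up to the index $k+1$. In particular $D\ge0$, $r'\le r$, and (2.5) applies.

Put $\alpha=2Dr$ and $\beta=\alpha+r^2/2$. By (2.5), $2Dr'\le\alpha/(1+4\alpha)$, and so

$$e^{2Dr'}\le\frac1{1-2Dr'}\le1+\frac\alpha{1+3\alpha}.$$

Since $e^{-\beta}\le1/(1+\beta)$, the bracket in (2.10) is at least

$$\frac\beta{1+\beta}-\frac\alpha{1+3\alpha}=\frac{r^2/2+2\alpha\beta}{(1+\beta)(1+3\alpha)}\ge\frac{r^2}{20}.$$

Indeed, for $\alpha\le1$ the denominator is at most $10$, and for $\alpha\ge1$ the fraction is at least $1/4$. Finally, $\langle p,q\rangle\ge\kappa/4$, and $\Sigma\le8r^2$ by (2.7). This proves (2.9).

**Step 4. Comparison of two nearby steps.** To control the Lipschitz constant we also need

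$$2J+\Sigma\ge\big(1-1024(1-\kappa)\big)\Sigma. \tag{2.11}$$

For $\kappa<0.99$ the right side is negative, so (2.11) follows from (2.9). Assume $\kappa\ge0.99$. As in Step 3, the two recursions coincide up to the index $k+1$. Put

$$\tau=\int_n^\infty\psi(s-\theta_{j+1})^2\,ds,\qquad\tau'=\int_n^\infty\psi(s-\theta_{k+1})^2\,ds .$$

By (2.6), $\kappa\le e^{-D^2}\sqrt{(1-\tau)(1-\tau')}$. Therefore

$$\max\{D^2,\tau,\tau'\}\le2(1-\kappa). \tag{2.12}$$

Split $J=J_1+J_2$, where $J_1$ is the contribution of the region $s<n$ and $J_2$ that of the region $s\ge n$.

On $s\ge n$ the functions $x,p$ are orthogonal to $y,q$. Marking restrictions to this region with a star, we have

$$J_2=\langle p_*,x_*-p_*\rangle+\langle q_*,y_*-q_*\rangle .$$

The lower bound in (2.8) gives $\langle p_*,x_*\rangle\ge e^{-2r^2}\|p_*\|^2$, and similarly for $q_*$. Hence

$$J_2\ge-2r^2(\tau+\tau'). \tag{2.13}$$

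On $s<n$ the functions $w_i$ and $w'_i$ agree for $i\le k+1$. If $j=k$, then $J_1=0$. Let $j<k$, so that $D\ge r'$. The interval $[t_j,t_{k+1}]$ has length $\ell=D+r\le1/5$. On this interval let $w(t)$ be the piecewise affine function whose value at $t_i$ is the restriction of $w_i$ to $s<n$. Then $\|w\|\le1$, and $\|\dot w\|\le r$ by (2.7). By (2.12),

$$\nu:=\|w(t_{j+1})\|^2\ge(1-\tau)/4\ge1/5 .$$

Put $Y(t)=u(t)\otimes w(t)$. Then

$$J_1=\int_{t_{j+1}}^{t_{k+1}}\Big(\int_{t_j}^{t_{j+1}}-\int_{t_k}^{t_{k+1}}\Big)\langle\dot Y(a),\dot Y(b)\rangle\,db\,da .$$

Let $\chi(c)=(2-4c^2)e^{-c^2}$. With $c=a-b$, we have almost everywhere

$$\begin{aligned}\langle\dot Y(a),\dot Y(b)\rangle={}&\chi(c)\langle w(a),w(b)\rangle+2ce^{-c^2}\big(\langle\dot w(a),w(b)\rangle-\langle w(a),\dot w(b)\rangle\big)\\&+e^{-c^2}\langle\dot w(a),\dot w(b)\rangle .\end{aligned}$$

For $|c|\le\ell$ we have $1\le\chi(c)\le2$ and $|\dot\chi(c)|\le12\ell$. Since $|\langle w(a),w(b)\rangle-\nu|\le2r\ell$, the integrand differs from $\nu\chi(a-b)$ by at most $4r\ell+4r\ell+r^2\le9r\ell$. Changing variables, and using that $\chi$ is even, we obtain

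$$\begin{aligned}J_1&\ge\nu\int_0^D\Big(\int_0^r\chi(a+b)\,db-\int_0^{r'}\chi(a-b)\,db\Big)da-18r^2D\ell\\&\ge\nu D(r-r')-30r^2D\ell .\end{aligned}$$

In the last line we used $\chi(a+b)\ge1$ for $r'\le b\le r$, and $|\chi(a+b)-\chi(a-b)|\le24b\ell$ for $0\le b\le r'$.

Now $\ell\le2D+(r-r')$ and $30r^2\le\nu$. So $J_1\ge-60r^2D^2$. Combining this with (2.12), (2.13) and $r^2\le4\Sigma$, we get

$$J\ge-128r^2(1-\kappa)\ge-512(1-\kappa)\Sigma ,$$

which is (2.11).

**Step 5. The mapping.** Let $\kappa_0=1-1/2048$, and fix an integer $N$ with $\kappa_0^{N-1}\le1/320$. On $[0,\kappa_0]$ we have $\kappa^N\le\kappa/320$. On $[\kappa_0,1]$ we have $\kappa^N\le1-1024(1-\kappa)$, since this holds at both endpoints and $\kappa^N$ is convex. Thus (2.9) and (2.11) give

$$2J+\Sigma\ge\kappa^N\Sigma\ge2\kappa^N\|x-p\|\,\|y-q\|. \tag{2.14}$$

Let $\Pi$ be the metric projection of $H$ onto the closed convex set $\{f\ge0:\|f\|\le1\}$, and define

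$$\zeta(p)=\Pi(2p)^{\otimes N}\in H^{\otimes N}.$$

This mapping is $2N$-Lipschitz. Its values have norm at most $1$ and nonnegative inner products. If $p\ge0$ and $\|p\|\ge\frac12$, then $\zeta(p)=(p/\|p\|)^{\otimes N}$. Put $\Gamma=2\delta$, and choose $\delta$ so small that $\mu=4N\delta$ satisfies $\mu<1/5$ and $(1-5\mu)^{-1/2}\le L$.

Let $X$ consist of $0$ and all the points $x_k(\omega)$. Define $T_00=0$ and $T_0x_k(\omega)=x_{k+1}(\omega)$. By (2.7), $\|x-T_0x\|\le\Gamma$ on $X$. For two nonzero points of $X$ we therefore have

$$\|h(x,p)-h(y,q)\|^2=\Sigma-2\kappa^N\|x-p\|\,\|y-q\| ,$$

so (2.3) follows from (2.14). For $y=q=0$, the left side of (2.3) equals $\|x\|^2-\|p\|^2\ge0$.

Lemma 2.3 now gives an $L$-Lipschitz nonspreading mapping $T:H\to H$ with $T0=0$ and $T^kx_0(\omega)=x_k(\omega)$. Assertion (i) follows from Step 1 and (2.7), since $2r_k\le\varepsilon_k$. Assertion (ii) follows from (2.6), since $\theta_k\to\infty$.

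**Step 6. The matrices.** Let $B$ be regular. By (i), $B_mx\rightharpoonup0$ for every $x\in\Delta$.

Let $v$ be a word of length $n-1$. The first index $k$ with $\theta_k\ge n$ is the same for all $\omega$ beginning with $v$. Call it $k(v)$. For such $\omega$ and for $k\ge k(v)$ we have $r_k\le1/\omega_n$. Hence

$$\|x_k-x_{k(v)}\|\le\min\{2,\,2k/\omega_n\},\qquad k\ge k(v).$$

By regularity there is a row $m=m(v)\ge n$ with

$$\sum_{k<k(v)}|b_{m,k+1}|\le\frac1n,\qquad\Big|\sum_{k\ge0}b_{m,k+1}-1\Big|\le\frac1n .$$

It follows that

$$\|B_mx_0-x_{k(v)}\|\le\frac3n+\sum_{k\ge0}|b_{m,k+1}|\min\{2,\,2k/\omega_n\}.$$

By dominated convergence there is $M(v)\in\mathbb N$ such that the last sum is at most $1/n$ whenever $\omega_n>M(v)$. In that case $\|B_{m(v)}x_0\|\ge\frac12-\frac4n$.

Consequently $\limsup_m\|B_mx_0(\omega)\|\ge\frac12$, unless $\omega$ belongs to

$$\Omega_B=\{\omega:\ \omega_n\le M(\omega|(n-1))\text{ for all large }n\}.$$

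This set is the union, over the countably many words $v$, of the sets

$$\{\omega:\ \omega\text{ begins with }v,\text{ and }\omega_n\le M(\omega|(n-1))\text{ for all }n>|v|\}.$$

Each of these is the set of branches of a finitely branching tree, and so is compact. Thus (iii) holds with $\Delta_B=\{x_0(\omega):\omega\in\Omega_B\}$. □

*Proof of Corollary 1.5* Theorem 1.2(a) and (b) show that (3) implies (2), and (2) clearly implies (1). If (3) fails, Theorem 1.4 shows that (1) fails, because $\Delta$ is not $\sigma$-compact. □

*Proof of Corollary 1.6* Take a dominating family of cardinality $\mathfrak d$ whose members satisfy $\varphi(m)>m$. The Cesàro means of every orbit converge weakly by [6]. By Lemma 2.1, every orbit is therefore summed in norm by one of the corresponding matrices $B^\varphi$.

Conversely, suppose that a family of regular matrices sums all orbits starting in $\Delta$. Then the corresponding sets $\Omega_B$ cover $\mathbb N^{\mathbb N}$. A compact subset of $\mathbb N^{\mathbb N}$ is bounded in each coordinate. By diagonalization, a single function eventually majorizes every element of $\Omega_B$. These functions, one for each $B$, form a dominating family. So there are at least $\mathfrak d$ matrices. □

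**Remark 2.4** For the mapping of Theorem 1.4, we have $\|T^kx-T^ky\|\to1/\sqrt2$ for all distinct $x,y\in\Delta$, however close they are. In particular its orbits cannot all be tracked by those of one nonexpansive mapping $S$ of $\ell^2$. Indeed, if $\|T^kx-S^k\tilde x\|\to0$ and $\|T^ky-S^k\tilde y\|\to0$, then $\|\tilde x-\tilde y\|\ge1/\sqrt2$. By separability, only countably many of the orbits starting in $\Delta$ are asymptotic to orbits of $S$.
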